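# Error Floors of Kernel-Based Lipschitz Regression for Learning Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, He and Du learn the predictor of an economic model predictive controller from Gaussian kernels centered at the samples, with a slack on the residuals and a bound on the Lipschitz constant. This paper determines how small the two can be made together. Consider bounded 1-Lipschitz plants on a cube of dimension $d\ge2$, exact data with fill distance at most $H$, a fixed bandwidth and a Lipschitz budget $L\ge1$. The smallest feasible slack then has worst-case order $\min\{H,\log\log(16L)/\log(16L)\}$. The lower bound survives arbitrarily dense sampling of the curve on which the error occurs. For one fixed nonsmooth plant and a circular orbit, we show that samples perturbed by noise of at least inverse-polynomial size achieve at best the rate of the ambient dimension, when the bandwidth and budget are fixed. If the samples lie on the orbit and the bandwidth is tuned, the least Lipschitz constant compatible with error $\delta$ has exact order $\delta^{-2/3}(\log(1/\delta))^{-1/6}$. For $d\ge3$, every fixed nonconstant Lipschitz radial positive definite kernel also has a worst-case error floor.

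**Keywords:** Learning control · Predictive control · Lipschitz regression · Kernel methods · Lower bounds

## 1 Introduction

Robust predictive control with a learned model needs a small prediction error and a small Lipschitz constant, because the latter governs how the former propagates over the horizon. Lipschitz interpolation provides both [2]. For exact data it can reproduce every sample without exceeding the Lipschitz constant of the plant, so its error is controlled by the distance to the nearest sample.

To obtain smooth predictors, Maddalena and Jones [3] fitted basis expansions under gradient constraints. Xiong, He and Du [1] combined this idea with clustering in their Clustering and Kernel-based Lipschitz Regression (CKLR). Their error bound is the nearest-sample bound plus a slack, introduced to make the fitting problem feasible. The size of the slack is not analyzed. If it were always negligible, collecting data along an operating trajectory would make the predictor accurate there.

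Existing results do not settle this point. Rough functions require very large norms in the Gaussian reproducing kernel Hilbert space [4, 5], and the Gaussian kernel causes ill-conditioning and overconfidence [6]. However, a large Hilbert norm does not imply a large gradient. Dohmatob [7] proved gradient lower bounds for kernel expansions, but these concern the memorization of noisy labels in high dimension. On the positive side, Gaussian kernel machines with tuned bandwidth adapt to the intrinsic dimension of the data when no Lipschitz constraint is imposed [8]. Methods with hard shape constraints enlarge the expansion by terms at the constraint points [9]. To our knowledge, the cost of imposing a Lipschitz constraint while keeping the centers at the samples has not been determined.

Our starting point is classical: exponentials whose frequencies lie on an algebraic set solve a common differential equation. This fact underlies the interpolation theory of de Boor and Ron [10]. Algebraic structure of the data also gives low-rank kernel approximations [11]. Here the equation forces oscillation along the data curve to produce a large derivative across it. The paper makes three contributions.

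1) The worst-case slack is determined up to constants, in both the fill distance and the Lipschitz budget, for every fixed bandwidth. An explicit version shows what clustering can repair.

2) For a fixed plant on a circle, sharp bounds are obtained for random samples at a fixed bandwidth, and for exact samples at an optimally tuned bandwidth.

3) A worst-case floor is established for general radial kernels when $d\ge3$. Its exponent is exact for Matérn kernels of order greater than one and data near a plane of lower dimension.

All lower bounds hold for every choice of weights, so changing the loss or the regularizer cannot remove them.

Section 2 states the problem. Section 3 treats the worst-case slack and clustering. Section 4 treats random data, bandwidth tuning and other kernels. Section 5 gives examples, and Section 6 concludes.

***Notation:*** Throughout, $d\ge2$ and $Q=[-2,2]^d$. Points are written $w=(s,t,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. The Euclidean norm is $\|\cdot\|$, the maximum norm of a function on $Q$ is $\|\cdot\|_Q$, and $\operatorname{Lip}(g)$ is the Lipschitz constant of $g$ on $Q$. The fill distance of $X\subset Q$ is $H(X)=\max_{w\in Q}\operatorname{dist}(w,X)$. Positive constants $c,C$ may change between lines and depend only on the parameters fixed in each statement.

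## 2 Problem description and preliminary

Let $f$ be one component of the unknown dynamics, as a function of the state-input pair $w$. Let $\mathcal F$ be the class of functions on $Q$ with $\operatorname{Lip}(f)\le1$ and $\|f\|_Q\le2$. The values of $f$ are known exactly on a finite set $X$. Within one cluster, the CKLR predictor belongs to

$$V_l(X)=\operatorname{span}\{e^{-\|w-w_i\|^2/(2l^2)}:w_i\in X\},$$

where $l>0$ is the bandwidth. The smallest feasible slack under the Lipschitz budget $L$ is

$$\Delta(f,X,L)=\min\Big\{\max_{w\in X}|g(w)-f(w)|:\ g\in V_l(X),\ \operatorname{Lip}(g)\le L\Big\}.\tag{1}$$

This corresponds to problem (12) of [1] with the full gradient constraint (13) of that paper. A predictor with slack $\delta$ satisfies

$$|g(w)-f(w)|\le(1+L)\operatorname{dist}(w,X)+\delta,\tag{2}$$

which is the noise-free form of [1, Theorem 1]. If the gradient is constrained at only finitely many points, smaller slacks may be feasible. Our results then bound the true Lipschitz constant of the solution from below.

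We use two groups of known facts. Let $\mathcal H$ be the reproducing kernel Hilbert space of the Gaussian kernel on $\mathbb R^d$, and let $\Pi_X$ be its orthogonal projection onto $V_l(X)$.

**Lemma 1.** [13, 14] Fix $d$ and $l$.

(i) The functions $e^{-\|w\|^2/(2l^2)}w^\alpha/(l^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$.

(ii) Every $F\in\mathcal H$ satisfies $\Pi_XF=F$ on $X$ and $\|\nabla F\|\le\|F\|_{\mathcal H}/l$. Its second derivatives are bounded by $C\|F\|_{\mathcal H}$.

(iii) [14, Theorem 11.22] There are $c_0,H_0>0$ such that $\|F-\Pi_XF\|_Q\le H^{c_0/H}\|F\|_{\mathcal H}$ whenever $X\subset Q$ and $H(X)\le H\le H_0$.

**Lemma 2.** [15] For integers $j\ge0$ and $y>0$, the modified Bessel function $I_j$ satisfies

$$\sqrt{y^2+j^2}-1\le yI_j'(y)/I_j(y)\le\sqrt{y^2+j^2}.$$

This form follows from Amos's bounds on $I_{j+1}/I_j$ and the identity $yI_j'=jI_j+yI_{j+1}$.

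## 3 The smallest feasible slack

### 3.1 An explicit lower bound

Let $f_\delta$ be the sawtooth function of $s$ that takes the value $(-1)^j4\delta$ at $s=8j\delta$, $j\in\mathbb Z$, and is affine in between. It is 1-Lipschitz.

**Theorem 1.** Let $l>0$ and $0<r\le a$. Let $k\ge1$ and $m\ge0$ be integers, and let $0<\delta\le r/(8(k+m)+10)$. Define

$$\varepsilon=\frac{l}{\sqrt{k!}}\Big(\frac{ar}{l^2}\Big)^{k/2},\qquad \Gamma=\{(s,\varepsilon(s/a)^k,0):0\le s\le a\}.\tag{3}$$

Let $J\subset[0,a]$ be a closed interval of length $r$. Suppose that the finite set $X$ has the following properties:

- The points of $X\setminus\Gamma$ have at most $m$ distinct $s$-coordinates.
- Every closed subinterval of $J$ of length $2\delta$ contains the $s$-coordinate of a point of $X\cap\Gamma$.

Then every $g\in V_l(X)$ with $|g-f_\delta|\le\delta$ on $X\cap\Gamma$ satisfies

$$\max_{J\times[0,\varepsilon]\times\{0\}}|\partial_tg|\ge\delta/\varepsilon.\tag{4}$$

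**Proof.** Suppose that (4) fails. After removing a length $\delta$ from each end, $J$ still contains $k+m+1$ consecutive multiples of $8\delta$. For each of them, choose a sample on $\Gamma$ whose $s$-coordinate is within $\delta$ of it. Denote these coordinates by $\sigma_0<\dots<\sigma_{k+m}$.

At the chosen samples, $f_\delta$ alternates in sign and has modulus at least $3\delta$. Thus $g$ alternates there with modulus at least $2\delta$. Moving to the line $t=0$ changes $g$ by less than $\delta$. Hence

$$g(\sigma_j,0,0)\ \text{alternates in sign},\qquad |g(\sigma_j,0,0)|>\delta.\tag{5}$$

Write

$$U(w)=e^{\|w\|^2/(2l^2)}g(w)=\sum_ic_ie^{w\cdot w_i/l^2},\qquad w_i=(s_i,t_i,z_i).$$

Set $p(s)=U(s,0,0)$, $v(s)=\partial_tU(s,0,0)$ and $\kappa=\varepsilon l^{2k-2}/a^k$. Then

$$p^{(k)}(s)-\frac{v(s)}{\kappa}=\sum_ic_i\Big[\Big(\frac{s_i}{l^2}\Big)^k-\frac{t_i}{\kappa l^2}\Big]e^{ss_i/l^2}.\tag{6}$$

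The bracket vanishes for every sample on $\Gamma$. Therefore (6) is a real exponential sum with at most $m$ distinct exponents.

Let $s_-\ge0$ be the left endpoint of $J$, and define

$$W(s)=\frac1\kappa\int_{s_-}^s\frac{(s-\tau)^{k-1}}{(k-1)!}\,v(\tau)\,d\tau.$$

We have $v(\tau)=e^{\tau^2/(2l^2)}\partial_tg(\tau,0,0)$, and the exponential factor increases on $J$. Thus (3) gives

$$|W(s)|\le\frac{r^k}{\kappa\,k!}\,\frac{\delta}{\varepsilon}\,e^{s^2/(2l^2)}=\delta e^{s^2/(2l^2)},\qquad s\in J.$$

By (5), the function $p-W$ alternates strictly at the points $\sigma_j$. It has at least $k+m$ distinct zeros. By Rolle's theorem its $k$th derivative, which is (6), has at least $m$ distinct zeros.

A real exponential sum with at most $m$ exponents and $m$ distinct real zeros vanishes identically. Hence $p-W$ is a polynomial of degree less than $k$ with at least $k$ zeros. It is therefore zero, which contradicts its strict alternation. $\Box$

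**Remark 1.** The number of samples on $\Gamma$ does not enter (4). The remaining samples may form a full grid covering the constraint set.

### 3.2 The exact order

The converse uses a standard type of approximation in $\mathcal H$, with control of the gradient.

**Lemma 3.** Fix $d$ and $l$. There is $C_1\ge1$ such that, for all $f\in\mathcal F$ and $0<\delta\le1/2$, some $F\in\mathcal H$ satisfies

$$\|F-f\|_Q\le\delta,\qquad\operatorname{Lip}(F)\le1+\delta,\qquad\|F\|_{\mathcal H}\le\exp\big(C_1\delta^{-1}\log(1/\delta)\big).$$

**Proof.** Extend $f$ to a 1-Lipschitz function on $\mathbb R^d$ bounded by 2. Convolve it with a Schwartz probability density whose Fourier transform has compact support, scaled to width $c\delta$. The result $F_0$ is 1-Lipschitz, is bounded by 2, and is within $\delta/2$ of $f$. Its spectrum lies in a ball of radius $C/\delta$, so it is entire and $|F_0(\zeta)|\le2e^{C\|\zeta\|/\delta}$.

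Expand $F_0(\zeta)e^{\zeta\cdot\zeta/(2l^2)}=\sum a_\alpha\zeta^\alpha$. Cauchy's estimate on the polydisc of radius $4d$ gives $|a_\alpha|\le e^{C/\delta}(4d)^{-|\alpha|}$. There are at most $d^j$ multi-indices of degree $j$. On $Q$, these terms contribute at most $e^{C/\delta}2^{-j}$ to the value and $je^{C/\delta}2^{-j}$ to the gradient.

Take $n=\lceil C'/\delta\rceil$ with $C'$ large, and set

$$F(w)=e^{-\|w\|^2/(2l^2)}\sum_{|\alpha|\le n}a_\alpha w^\alpha.$$

Then $F-F_0$ and its gradient are bounded by $\delta/2$ on $Q$. Lemma 1(i) gives

$$\|F\|_{\mathcal H}^2=\sum_{|\alpha|\le n}\alpha!\,l^{2|\alpha|}a_\alpha^2\le n!\max\{1,l\}^{2n}e^{C/\delta},$$

which implies the last inequality. $\Box$

For $L\ge1$, put $\lambda(L)=\log\log(16L)/\log(16L)$.

**Theorem 2.** Fix $d$ and $l$. There are $c,C>0$ such that the following statements hold for all $H>0$ and $L\ge1$.

(a) For every $f\in\mathcal F$ and every finite $X\subset Q$ with $H(X)\le H$,

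$$\Delta(f,X,L)\le C\min\{H,\lambda(L)\}.$$

Moreover, some $g\in V_l(X)$ has $\operatorname{Lip}(g)\le1$ and $\|g-f\|_Q\le CH$.

(b) There are $f\in\mathcal F$, a grid $X_0\subset Q$ with $H(X_0)\le H$, an arc $\Gamma\subset Q$ and a finite set $X_1\subset\Gamma$ such that

$$\Delta(f,X_0\cup X',L)\ge c\min\{H,\lambda(L)\}$$

for every finite $X'$ with $X_1\subset X'\subset\Gamma$. This remains true if only the residuals on $\Gamma$ are counted.

**Proof.** (a) The choice $g=0$ has error at most 2. It therefore suffices to prove the bound $C\lambda(L)$ for large $L$, and the uniform bound $CH$ for small $H$.

For the first, apply Lemma 3 with $\delta=2C_1\lambda(L)$. Then $\|F\|_{\mathcal H}\le4\sqrt L$. By Lemma 1(ii), $\Pi_XF$ has slack at most $\delta$ and Lipschitz constant at most $4\sqrt L/l\le L$.

For the second, apply Lemma 3 with $\delta=\max\{1,4C_1/c_0\}H$, and put $\tau=H^{c_0/(2H)}$. Then $\|F\|_{\mathcal H}\le\tau^{-1/2}$. By Lemma 1, $F-\Pi_XF$ is bounded by $\tau^{3/2}$ on $Q$, and its second derivatives are bounded by $C\tau^{-1/2}$. One-sided difference quotients with step $\tau$ show that its gradient is bounded by $C\tau^{1/2}$ on $Q$.

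For small $H$, the value and gradient bounds are both below $\delta$. Thus $g=\Pi_XF/(1+2\delta)$ is 1-Lipschitz and satisfies $\|g-f\|_Q\le6\delta$.

(b) Put $m=\lceil2\sqrt d/H\rceil$. Divide $Q$ into $m^d$ equal cubes and let $X_0$ consist of their centers. Then $H(X_0)\le H$.

For any $k\ge m$, Theorem 1 applies with $a=r=1$ and $\delta=1/(26k)$. It gives

$$\delta/\varepsilon=l^{k-1}\sqrt{k!}/(26k)\ge k^{k/4}\qquad\text{for }k\ge k_0(l).$$

Choose $k=\lceil\max\{m,k_0,8/\lambda(L)\}\rceil$. With $y=\log(16L)$, we have $k\ge8y/\log y$ and $\log k\ge\frac12\log y$. Hence $k^{k/4}\ge16L$. In particular, $\varepsilon<\delta$, so the rectangle in (4) lies in $Q$.

Take $f=f_\delta$ and any $X_1\subset\Gamma$ satisfying the density condition of Theorem 1. No predictor with Lipschitz constant at most $L$ then has all its residuals on $\Gamma$ bounded by $\delta$. Finally, $k\le C/\min\{H,\lambda(L)\}$. $\Box$

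**Remark 2.** Although (2) involves the distance to the nearest sample, its slack can be as large as the biggest hole in the data, up to a constant. In the worst case, reducing the slack to a small multiple of $H$ requires $\log L$ of order $H^{-1}\log(1/H)$. Lipschitz interpolation has zero slack on the same data with $L=1$.

### 3.3 Consequence for clustering and control

The recursive feasibility condition in [1, Theorem 3] contains the factor $L^{N-1}$. There $N$ is the horizon, and $L$ is the largest state derivative of the predictor within a cell. The next result concerns a plant whose true state derivative is zero.

**Corollary 1.** Let $d=2$, with input $u=s$ and state $x=t$. Let $l\ge1$, let $K$ be a positive integer, and let $0<\delta\le1/(84K)$. Define $\Gamma$ and $\varepsilon$ by (3) with

$$a=1,\qquad r=1/(2K),\qquad k=\lfloor1/(21K\delta)\rfloor.$$

Sample the plant $x^+=f_\delta(u)$ at finitely many points of $\Gamma$ whose inputs meet every closed subinterval of $[0,1]$ of length $2\delta$. Assign samples and queries to the nearest of $K$ centers. Assume that the centers lie in the convex hull of the samples and that their inputs differ pairwise by at least $\varepsilon$.

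If the kernel fit in each cluster has slack at most $\delta$, then somewhere inside a cell the predictor $\hat f$ satisfies

$$|\partial_x\hat f|\ge\delta\,(36\delta)^{-k/2}.\tag{7}$$

**Proof.** We have $k\ge4$, $(8k+10)\delta\le r$ and $\varepsilon\le r^2\le r/2$. The inputs of the centers divide $[0,1]$ into $K$ nearest-point intervals. One of them has length at least $2r$. Removing $\varepsilon$ from both ends leaves room for an interval $J$ of length $r$.

Consider a point of $J\times[0,\varepsilon]$. Its squared input distance to any other center exceeds that to the selected center by at least $2\varepsilon^2$. The squared state distances differ by at most $\varepsilon^2$. Hence the whole rectangle lies inside the selected cell.

Apply Theorem 1 to this cluster with $m=0$. Since $k!\ge(k/e)^k$ and $k\ge4/(105K\delta)$,

$$1/\varepsilon\ge(2Kk/e)^{k/2}\ge(36\delta)^{-k/2}.$$

This proves (7). $\Box$

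**Remark 3.** The right side of (7) is at least $1/(1296\delta)$. Under the stated assumptions, keeping the state derivative bounded as $\delta\to0$ thus requires order $1/\delta$ clusters in the worst case. That order already suffices for a piecewise constant predictor. With order $1/\delta$ samples, the online cost in [1] is minimized by $K$ of order $\delta^{-1/2}$. For that choice, (7) is at least $\exp(c\delta^{-1/2}\log(1/\delta))$.

## 4 Random data, tuned bandwidths and other kernels

The plant and the curve in Section 3 depend on the parameters. In Sections 4.1 and 4.2 we fix both:

$$f_0(w)=|s|,\qquad\Gamma_0=\{(\sin\theta,\cos\theta,0):\theta\in\mathbb R\},\qquad E(g)=\max_{\Gamma_0}|g-f_0|.$$

Thus $E(g)$ is the actual prediction error on a circular orbit. Let $\mathcal C=\{s^2+t^2=1\}$ be the cylinder over this circle. Data lie on such a cylinder whenever an angle is encoded by its sine and cosine.

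Write $\hat g_j(\rho)$ for the $j$th Fourier coefficient of $\theta\mapsto g(\rho\sin\theta,\rho\cos\theta,0)$. For $w_i\in\mathcal C$ with angle $\theta_i$, we have on the plane $z=0$

$$e^{w\cdot w_i/l^2}=\sum_{j\in\mathbb Z}I_{|j|}(\rho/l^2)\,e^{\mathrm ij(\theta-\theta_i)}.\tag{8}$$

**Lemma 4.** For every continuous $g$ and integer $n\ge1$,

$$E(g)+\sum_{n<j<3n}|\hat g_j(1)|\ge\frac1{9\pi n}.$$

**Proof.** The Fourier coefficients of $|\sin\theta|$ are $a_j=-2/(\pi(j^2-1))$ for even $j$, and zero for odd $j$. The Fejér kernel is nonnegative and has mean one. Therefore

$$\Big|\sum_{|j|<n}(1-|j|/n)\big(a_{2n+j}-\hat g_{2n+j}(1)\big)\Big|\le E(g).$$

The weights with even $j$ sum to at least $n/2$. The corresponding coefficients satisfy $a_{2n+j}\le-2/(9\pi n^2)$. The claim follows. $\Box$

### 4.1 Random data

**Theorem 3.** Fix $d$, $l$ and $A\ge1$. Let $w_1,\dots,w_M$ be independent, each uniformly distributed on its own axis-parallel cube in $Q$ of side at least $M^{-A}$. For all sufficiently large $M$, the following holds with probability at least $1-1/M$. For every finite $X'\subset\mathcal C$ and every $g\in V_l(X'\cup\{w_1,\dots,w_M\})$,

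$$E(g)\ge\frac{c}{M^{1/d}+\log(2+\operatorname{Lip}(g))}.\tag{9}$$

**Proof.** We first bound the weights of the random centers, and then show that $g$ has negligible high harmonics on $\Gamma_0$.

Put $k=\lceil M^{1/d}\rceil$ and $\eta=M^{-2A-3}$. Define $\zeta_i=\exp(w_i/(kl^2))$ coordinatewise. For large $M$, the coordinates of $\zeta_i$ lie in $[1/2,2]$. They are independent and have densities at most $2kl^2M^A$.

Fix $i$ and condition on the other samples. Since $(k+1)^d\ge M$, Gaussian elimination provides a nonzero real polynomial $P_i$, of degree at most $k$ in each variable, that vanishes at all $\zeta_j$ with $j\ne i$. Normalize its largest coefficient to have modulus one.

If $|y|\le2$ and $|y-\varrho|\ge\eta$, then $|y-\varrho|\ge(\eta/4)(1+|\varrho|)$. Factoring a univariate polynomial of degree at most $k$ shows that its modulus at $y$ is at least $(\eta/4)^k$ times the modulus of its largest coefficient, unless $y$ is within $\eta$ of a root. Apply this successively to the $d$ coordinates of $\zeta_i$. Also note that the annulus $|s^2+t^2-1|<\eta$ has area $2\pi\eta$. We obtain

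$$|P_i(\zeta_i)|\ge(\eta/4)^{dk},\qquad|s_i^2+t_i^2-1|\ge\eta\qquad\text{for all }i,\tag{10}$$

except with probability at most $4dk^2l^2M^{A+1}\eta+2\pi M^{2A+1}\eta\le1/M$.

Assume (10). Write $U=e^{\|w\|^2/(2l^2)}g=U_0+U_1$, where $U_0$ collects the centers in $X'$ and $U_1=\sum_{i\le M}c_ie^{w\cdot w_i/l^2}$. Put $B=\|U\|_Q$.

The operator $D=l^4(\partial_s^2+\partial_t^2)-1$ annihilates $U_0$. Fix a smooth even probability density $\chi$ supported in the unit ball. Then

$$Y:=(D\chi)*U=\sum_{i\le M}c_ib_ie^{w\cdot w_i/l^2},\qquad b_i=(s_i^2+t_i^2-1)\int\chi(v)e^{-v\cdot w_i/l^2}dv.$$

Jensen's inequality gives $|b_i|\ge\eta$. Moreover, $|Y|\le CB$ on $[0,1]^d$. If $P_i=\sum p_\alpha\zeta^\alpha$, then, as in Prony's method,

$$\sum_\alpha p_\alpha Y(\alpha/k)=c_ib_iP_i(\zeta_i).$$

Together with (10), this yields $\sum_i|c_i|\le BM^{C_2k}$.

On the circles $\rho\le2$, $z=0$, we have $|w\cdot w_i|/l^2\le b:=4\sqrt2/l^2$. A polynomial of degree less than $j$ has no $j$th harmonic. Taylor's theorem therefore gives

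$$|\hat U_{1,j}(\rho)|\le BM^{C_2k}e^b(eb/j)^j\le B2^{-j}\qquad\text{for }j\ge C_3k.\tag{11}$$

Here one may take $C_3=\max\{2eb,\,d(C_2+1)\}$, because then $(eb/j)^j\le2^{-j}M^{-C_3k/d}$.

The power series of $I_j$ gives $I_j(2y)\ge2^jI_j(y)$. By (8) and (11),

$$|\hat U_{0,j}(1)|\le2^{-j}|\hat U_{0,j}(2)|\le2B\,2^{-j}.$$

Thus $|\hat g_j(1)|\le3B2^{-j}$ for $j\ge C_3k$. Lemma 4 now gives

$$E(g)\ge\frac1{9\pi n}-3B2^{-n}\qquad\text{for }n\ge C_3k.$$

We may assume $E(g)\le1$, in which case $B\le C(1+\operatorname{Lip}(g))$. Taking $n=\lceil C_4(k+\log(2+\operatorname{Lip}(g)))\rceil$ with $C_4$ large proves (9). $\Box$

**Remark 4.** Take cubes of side $1/M$ around equispaced points of $\Gamma_0$. Lipschitz interpolation then has error $O(1/M)$ on the orbit, while kernel predictors with a fixed budget have error at least $cM^{-1/d}$. The exponent in Theorem 3 is optimal: if the cubes form a regular partition of $Q$, Theorem 2(a) attains it.

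### 4.2 Tuned bandwidth

**Theorem 4.** Fix $d$, and put $\Lambda(\delta)=\delta^{-2/3}(\log(1/\delta))^{-1/6}$. For all sufficiently small $\delta$, the following statements hold with constants independent of $l$.

(a) For every $l>0$ and every finite $X\subset\mathcal C$, each $g\in V_l(X)$ with $E(g)\le\delta$ satisfies $\operatorname{Lip}(g)\ge c\Lambda(\delta)$ and

$$\operatorname{Lip}(g)\ge\frac\delta8\exp\big(c\min\{\delta^{-1},l^6\delta^{-4}\}\big).\tag{12}$$

(b) There is a bandwidth $l$ such that, for every sufficiently fine equispaced $X\subset\Gamma_0$, some $g\in V_l(X)$ has $E(g)\le\delta$ and $\operatorname{Lip}(g)\le C\Lambda(\delta)$.

**Proof.** By (8), every such expansion satisfies $\hat g_j(\rho)=R_j(\rho)\hat g_j(1)$ for $j\ge0$, where

$$R_j(\rho)=e^{(1-\rho^2)/(2l^2)}\,I_j(\rho/l^2)/I_j(1/l^2).$$

Lemma 2 gives

$$\frac{R_j'}{R_j}=\frac{1-\rho}{l^2}+\beta_j(\rho)-\frac{\vartheta_j(\rho)}{\rho},\qquad\beta_j(\rho)=\sqrt{l^{-4}+j^2/\rho^2}-l^{-2},\tag{13}$$

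with $0\le\vartheta_j\le1$.

(a) Put $n=\lfloor1/(18\pi\delta)\rfloor$, $\beta=\beta_n(2)$ and $h=\min\{1,\beta l^2\}$. Integrating (13) gives $R_j(1+h)\ge\frac12e^{\beta h/2}$ for $j\ge n$. Since $\beta\ge c\min\{n,n^2l^2\}$,

$$\beta h\ge c\min\{n,n^2l^2,n^4l^6\}=c\min\{n,n^4l^6\}.$$

Integration by parts in $\theta$ gives $|\hat g_j(1+h)|\le2\operatorname{Lip}(g)/j$. Lemma 4 yields

$$\delta\le\sum_{n<j<3n}|\hat g_j(1)|\le8\operatorname{Lip}(g)e^{-\beta h/2},$$

which proves (12).

If $l^6\ge C_5\delta^4\log(1/\delta)$ with $C_5$ large, the right side of (12) exceeds $1/\delta$. Otherwise $l\le C/\Lambda(\delta)\le1$. In that case, (13) gives $R_0(1+l)\le e^{-1/2}$, while $\hat g_0(1)\ge2/\pi-\delta\ge1/2$. Hence

$$\operatorname{Lip}(g)\ge\frac{\hat g_0(1)-\hat g_0(1+l)}{l}\ge\frac1{6l}\ge c\Lambda(\delta).$$

(b) Put $n=\lceil2/\delta\rceil$ and $l=(n^{-4}\log n)^{1/6}$. With the coefficients $a_j$ from Lemma 4, define

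$$G=e^{-\|z\|^2/(2l^2)}\sum_{|j|\le n}a_jR_{|j|}(\rho)e^{\mathrm ij\theta}.$$

Then $E(G)\le\sum_{|j|>n}|a_j|\le\delta/2$.

We have $0\le\beta_j(\rho)\le\min\{j/\rho,\,j^2l^2/(2\rho^2)\}$. Integrating (13) on either side of $\rho=1$ gives

$$R_j(\rho)\le4\exp\Big(\frac{j^4l^6}4-\frac{(\rho-1)^2}{4l^2}\Big),\qquad\rho\ge\frac14.$$

Using (13) again, we obtain in this range

$$\|\nabla(R_je^{\mathrm ij\theta})\|+R_j/l\le Ce^{j^4l^6/4}(l^{-1}+j).\tag{14}$$

For $\rho\le1/4$, the inequality $0\le yI_j'/I_j\le y+j$ bounds the left side of (14) by $R_j(\rho)(2l^{-2}+2j/\rho)$. Both $I_j(y)$ and $jI_j(y)/y$ are nondecreasing. This expression is therefore at most

$$e^{1/(32l^2)}R_j(1/4)(2l^{-2}+8j)\le4e^{j^4l^6/4}e^{-7/(64l^2)}(2l^{-2}+8j).$$

Thus (14) holds everywhere. Splitting the sum at $j=1/l$, we get

$$\operatorname{Lip}(G)\le C\sum_{j=0}^n\frac{l^{-1}+j}{1+j^2}e^{j^4l^6/4}\le\frac Cl+Cn^{1/4}\log n\le C\Lambda(\delta).$$

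By (8), $G$ is an integral of Gaussians centered on $\Gamma_0$ against a real trigonometric polynomial. Its equispaced Riemann sums belong to $V_l(X)$ and converge to $G$ in $C^1(Q)$. This proves (b). $\Box$

### 4.3 Other radial kernels

Let $\phi$ be a nonconstant, Lipschitz, radial, positive definite function on $\mathbb R^d$ with $\phi(0)=1$. By Bochner's theorem, $\phi(w)=\int e^{\mathrm i\eta\cdot w}dS(\eta)$ for a rotation-invariant probability measure $S$. Suppose that

$$S(\|\eta\|\ge R)\le CR^{-2\nu}\qquad\text{for }R\ge1.\tag{15}$$

This always holds with $\nu=1/2$, as one sees by averaging $1-\phi(w)\le C\|w\|$ over the ball of radius $1/R$. A Matérn kernel of order $\nu$ satisfies (15) with that $\nu$.

**Theorem 5.** Fix $d$, $\phi$ and $\nu$ as above, and an integer $1\le q\le d-1$ with $\gamma:=\nu+q/2-1>0$. For all sufficiently small $\delta$, the following statements hold.

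(a) There are $f\in\mathcal F$, a graph $\Gamma\subset Q$ of height at most $\delta$ over a $q$-dimensional disc, and a finite $X_1\subset\Gamma$ with this property. For every finite $X$ with $X_1\subset X\subset\Gamma$, each $g\in\operatorname{span}\{\phi(\cdot-w_i):w_i\in X\}$ with slack at most $\delta$ has $\operatorname{Lip}(g)\ge c\delta^{-\gamma}$.

(b) Let $\phi$ be a Matérn kernel of order $\nu>1$. For every $f\in\mathcal F$ and every finite $X\subset Q$ within distance $\delta$ of a $q$-dimensional plane, some expansion centered on $X$ has slack at most $\delta$ and $\operatorname{Lip}(g)\le C\delta^{-\gamma}$.

**Proof.** (a) In this proof, $s$ denotes the first $q$ coordinates and $t$ the next one. We choose $\Gamma$ so that an average of $\partial_tg$ is tied to an oscillatory average of $g$.

Take a smooth radial probability density $\chi$ with small support and $\hat\chi\ge0$. Set

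$$\mathcal N(g)=-\int g\,\partial_t\chi,\qquad\Phi=\phi*\chi.$$

Then $|\mathcal N(g)|\le\operatorname{Lip}(g)$ and $\mathcal N(\phi(\cdot-v))=-\partial_t\Phi(v)$. Since $\phi$ is nonconstant, a sufficiently narrow $\chi$ gives $-\partial_t^2\Phi(0)=\int\eta_t^2\hat\chi\,dS>0$. Also, $\Phi$ is smooth and even in $t$. Hence there are $a\in(0,1]$ and $b>0$ such that

$$\pm\mathcal N\big(\phi(\cdot-(s,\pm t,0))\big)\ge bt\qquad\text{for }\|s\|\le a,\ 0\le t\le a.\tag{16}$$

Let $\psi$ be a smooth even probability density on $\mathbb R^q$ supported in $\|s\|\le a$. For $\xi\in\mathbb R^q$, set

$$\mathcal M(g)=\int\psi(s)\sin(\xi\cdot s)\,g(s,0,0)\,ds.$$

For every center $v$, we have $|\mathcal M(\phi(\cdot-v))|\le\int|\hat\psi(\eta_s-\xi)|\,dS(\eta)$.

Put $\omega=1/(18\delta)$ and average this bound over $\omega\le\|\xi\|\le2\omega$. The region $\|\eta\|\ge\omega/2$ contributes at most $C\omega^{-q-2\nu}$ by (15). Its complement obeys the same bound, because $\hat\psi$ decays rapidly. We can therefore choose $\xi$ in this annulus such that

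$$\sup_v|\mathcal M(\phi(\cdot-v))|\le\varepsilon^2,\qquad\varepsilon=C\delta^{1+\gamma}\le\min\{a,\delta\}.\tag{17}$$

By (16), (17) and the intermediate value theorem, for each $\|s\|\le a$ there is $p(s)\in[-\varepsilon,\varepsilon]$ such that $\mathcal N-(b/\varepsilon)\mathcal M$ annihilates the kernel centered at $(s,p(s),0)$. Let $\Gamma$ be the graph of $p$. Every expansion centered on $\Gamma$ then satisfies

$$\mathcal N(g)=(b/\varepsilon)\mathcal M(g).\tag{18}$$

Choose $X_1\subset\Gamma$ with $s$-coordinates that are $\varepsilon$-dense in the disc, and take $f=\sin(\xi\cdot s)/\|\xi\|$. For small $\delta$ we have $\int\psi\sin^2(\xi\cdot s)\,ds\ge1/3$, so $\mathcal M(f)\ge3\delta$.

A fit with slack $\delta$ differs from $f$ on the disc by at most $\delta+\varepsilon+2\varepsilon\operatorname{Lip}(g)$. Thus $\mathcal M(g)\ge\delta-2\varepsilon\operatorname{Lip}(g)$. Equation (18) gives $(1+2b)\operatorname{Lip}(g)\ge b\delta/\varepsilon$, as required.

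(b) The Hilbert space of the Matérn kernel is the Sobolev space of order $\nu+d/2$, with an equivalent norm [14, Chapter 10]. Its norm controls the gradient because $\nu>1$.

Extend $f$ to a $C$-Lipschitz function supported in a fixed ball. Let $f^{[j]}$ be its mollification at scale $2^{-j}$. Choose $j_*$ with $2^{-j_*}$ comparable to $\delta$ and $\|f^{[j_*]}-f\|_Q\le\delta$. For $j\le j_*$, let $\chi_j$ be a smooth cutoff at scale $2^{-j}$ that equals one on $X$ and vanishes farther than $C2^{-j}$ from the plane. Then

$$F=f^{[0]}+\sum_{j=1}^{j_*}\chi_j\big(f^{[j]}-f^{[j-1]}\big)$$

equals $f^{[j_*]}$ on $X$.

The $j$th summand has support of volume at most $C2^{-j(d-q)}$, and its derivatives of order $i$ are bounded by $C_i2^{j(i-1)}$. By interpolation between integer orders, its Sobolev norm is at most $C2^{j\gamma}$. Hence $F$ has norm at most $C\delta^{-\gamma}$. Its orthogonal projection onto the span of the kernels keeps its values on $X$ and does not increase the Hilbert norm. This projection is the required $g$. $\Box$

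**Remark 5.** For $d\ge3$, take $\nu=1/2$ and $q=d-1$. Every kernel considered here then needs a Lipschitz constant of at least $c\delta^{1-d/2}$ in the worst case. Small oscillations of a boundary are also known to have large effects on higher-order elliptic problems, as in Babuška's plate paradox; see [12].

## 5 Examples

The following numbers are evaluations of the bounds above.

### 5.1 A grid with one densely sampled arc

Take $d=2$, $l=a=r=1$, $m=5$, $k=18$ and $\delta=0.005$ in Theorem 1. The data consist of a $5\times5$ grid in the unit square and any sufficiently dense finite subset of the arc $t=s^{18}/\sqrt{18!}$. Every Gaussian fit of $f_\delta$ with slack $0.005$ has Lipschitz constant above $4\times10^5$.

### 5.2 The reactor parameters

The reactor study in [1] uses $l=1$, horizon $N=6$ and 81 clusters in four normalized variables. It reports a maximal test error of $0.0077$ and an estimated constant $L=1.1376$, so that $L^{N-1}\approx1.91$.

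Consider a cell of the corresponding side $1/3$, with $t$ a state coordinate. Theorem 1 applies with $a=r=1/3$, $k=4$, $m=0$ and $\delta=0.0077$. It gives a state derivative above $3.05$, and hence $L^{N-1}>263$. This example uses a different plant and data on an arc, so it does not contradict the reported simulation. It shows that the same design parameters do not guarantee a comparable constant.

### 5.3 A circular orbit

Take $l=1$, samples on $\Gamma_0$ and a required error of $\delta=5\times10^{-4}$. Use Lemma 4 with $n=35$, together with $R_j(2)\ge e^{-3/2}2^j$ and $|\hat g_j(2)|\le2\operatorname{Lip}(g)/j$. This gives

$$\operatorname{Lip}(g)\ge18e^{-3/2}\,2^{35}\,\delta>6\times10^7$$

for any number of samples. A 1-Lipschitz interpolant reaches this error with 13,000 equispaced samples.

## 6 Conclusion

Centering the kernels at the samples forces a trade-off between accuracy and the Lipschitz constant, even for exact data. For the Gaussian kernel with fixed bandwidth, the worst-case slack has order $\min\{H,\lambda(L)\}$, and dense sampling of the operating curve does not remove it. These results limit the predictor and the constants in the robustness conditions of [1]. They do not assert closed-loop instability.

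Theorem 2(a) also gives a remedy, since its uniform bound uses $X$ only as a set of centers. Adding $O(\delta^{-d})$ unlabeled grid centers makes slack $\delta$ feasible with $L=1$. Theorem 3 shows that randomly placed centers cannot reduce this order at a fixed bandwidth and budget. Whether a deterministic choice adapted to the trajectory can do so remains open.
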